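# The worst-case gain of the k-gonal relaxations of max-cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the $k$-gonal relaxation of max-cut on $n$ vertices must be contracted towards the barycentre to fit inside the cut polytope. Equivalently, we find its worst integrality ratio on weighted graphs when values are measured by their gain over half the total weight. The answer is $(1+o(1))\max\{n/k,\ln n\}$ as $n\to\infty$, uniformly in odd $k\ge3$. In this measure, the $k$-gonal inequalities are asymptotically as strong as the Sherali–Adams relaxation of degree $k$ up to $k=n/\ln n$, and inequalities of higher order give no further first-order improvement. We also show that, for large $n$ and $n\le k\le 2^n$, the contraction factor needed to satisfy the inequalities of all orders is $1+\Theta(n^2/k^2)$.

## 1. Introduction

Let $\mathrm{CUT}\subset\mathbb R^{\binom n2}$ be the convex hull of the incidence vectors of the cuts of $K_n$, $n\ge3$. Max-cut with edge weights $c$ asks for the maximum of $c^Tx$ over CUT. The barycentre of this polytope is $x_0=(\frac12,\dots,\frac12)$, and $c^Tx_0$ is the expected weight of a random cut. See Deza and Laurent [6] for background.

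**Definition 1.1.** For $b\in\mathbb Z^n$ with $\sum_i|b_i|=t$, the inequality
$$\sum_{i<j}b_ib_jx_{ij}\le\Big\lfloor\Big(\sum_ib_i\Big)^2/4\Big\rfloor\tag{1}$$
is called *$t$-gonal*. The set $\mathrm{LP}_k$ is defined by the $t$-gonal inequalities with $3\le t\le k$, and $\mathrm{LP}_\infty=\bigcap_k\mathrm{LP}_k$.

These sets contain CUT. Avis and Umemoto [2] showed that it is enough to consider odd $k$, as we do throughout. For fixed $k$, they proved that the integrality ratio tends to $1+1/k$ on dense random graphs, and is asymptotically at least $1+3/k$ on sparse ones. Both of their lower bounds come from moving a point towards $x_0$.

**Definition 1.2.** For compact convex sets $P\supseteq Q\supseteq\mathrm{CUT}$, the *contraction factor* $\rho(P,Q)$ is the least $\lambda\ge1$ such that $x_0+(P-x_0)/\lambda\subseteq Q$.

**Theorem 1.1** (Avis and Umemoto [2], Lemma 2.2). *$\rho(\mathrm{LP}_3,\mathrm{LP}_k)\le k/3$.* □

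We ask what remains of this statement when one starts from $\mathrm{LP}_k$ and must reach $\mathrm{LP}_\infty$, or CUT itself. By the separation theorem,
$$\rho(P,\mathrm{CUT})=\sup_{c\ne0}\ \frac{\max_{x\in P}c^T(x-x_0)}{\max_{x\in \mathrm{CUT}}c^T(x-x_0)}.\tag{2}$$
This is the worst integrality ratio for the *gain* over a random cut. It distinguishes the levels of the hierarchy, whereas the ordinary worst-case ratio tends to 2 for every fixed $k$, even for the stronger Sherali–Adams relaxations [4, 7].

Write SDP for the semidefinite relaxation of max-cut. Write $\mathrm{SA}_k$ for the Sherali–Adams relaxation of degree $k$, whose points come from consistent distributions on the cuts of all sets of at most $k$ vertices. Then $\mathrm{LP}_\infty\subseteq\mathrm{SDP}$ and $\mathrm{SA}_k\subseteq\mathrm{LP}_k$. The closest earlier results are the following.

**Theorem 1.2.** *(a) $\rho(\mathrm{SDP},\mathrm{CUT})=\Theta(\log n)$. (b) $\rho(\mathrm{SA}_k,\mathrm{CUT})=\Theta(n/k)$ for $k\le n$.* □

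The upper bound in (a) is due to Nemirovski, Roos and Terlaky [15], Megretski [14], and Charikar and Wirth [5]. The lower bound is due to Alon, Makarychev, Makarychev and Naor [1]. Part (b) is Observation 1.5 of Hopkins, Schramm and Trevisan [9].

Part (b) gives no upper bound for $\mathrm{LP}_k$, whose points need not be mixtures of cuts even on $k$ vertices. Applying (a) inside the blocks of a random partition gives $O((n/k)\log k)$ for $k\le n$. Our main result replaces this product by a maximum and finds the leading constant.

**Theorem 1.3.** *(Cut Polytope) Let $k\ge3$ be odd and $\mu=\max\{n/k,\ln n\}$. Then, as $n\to\infty$ and uniformly in $k$,*
$$(1-o(1))\,\mu\ \le\ \rho(\mathrm{LP}_k,\mathrm{CUT})\ \le\ \mu+O(\sqrt\mu).$$
*Also $\rho(\mathrm{LP}_\infty,\mathrm{CUT})=(1+o(1))\ln n$. The lower bounds hold even if the weights in (2) are restricted to nonnegative integers.*

For $k\le n/\ln n$, the unweighted complete graph is asymptotically the worst of all weighted graphs. Its lower bound also applies to $\mathrm{SA}_{k+1}$. In this range, adding *every* valid inequality on $k+1$ vertices therefore changes (2) only by a factor $1+o(1)$.

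At $k\approx n/\ln n$ the hierarchy catches up with SDP, to which our upper bound argument also applies, and it then stalls. Coefficients larger than one are essential here, in contrast with the dense graph theorem of [2]. With $b\in\{0,\pm1\}^n$ alone, the factor is $\Omega(\sqrt n)$ (Proposition 3.2).

Avis and Umemoto left open whether $\mathrm{LP}_\infty$ is a polytope, and Letchford and Sørensen [13] proved that it is. Our second result bounds the speed at which the hierarchy approaches it.

**Theorem 1.4.** *(Limit of the Hierarchy) Let $k\ge3$ be odd and $\rho=\rho(\mathrm{LP}_k,\mathrm{LP}_\infty)$.*

*(a) If $k\le n$, then $(n-1)/k\le\rho\le n/k+2$.*

*(b) If $k\ge n$, then $\rho\le1+4n^2/k^2$.*

*(c) If $n\le k\le(n/2000)^{n/2}$, then $\rho\ge1+10^{-5}\,n^2/k^{2+2/n}$.*

Thus $\rho=1+\Theta(n^2/k^2)$ when $n\ge8000$ and $n\le k\le2^n$. In the rest of the range of (c), our bounds on $\rho-1$ differ by a factor $O(n)$, which we have not removed.

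Section 2 contains the main structural lemma, on a matrix square root associated with a point of $\mathrm{LP}_k$. Sections 3 and 4 prove the two halves of Theorem 1.3, and Section 5 proves Theorem 1.4.

## 2. Preliminary results

We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the usual vector norms, $J$ for the all-ones matrix, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. The symbol $\preceq$ denotes the semidefinite order. All implied constants are absolute.

Identify $x$ with the symmetric matrix $Y$ given by $Y_{ii}=1$ and $Y_{ij}=1-2x_{ij}$. Then $x_0$ becomes $I$, and the cuts become the matrices $\xi\xi^T$ with $\xi\in\{\pm1\}^n$. Call an integer vector odd or even according to the parity of its coordinate sum. Since $b^TYb=(\sum_i b_i)^2-4\sum_{i<j}b_ib_jx_{ij}$, inequality (1) reads
$$b^TYb\ge1\quad(b\text{ odd}),\qquad b^TYb\ge0\quad(b\text{ even}).\tag{3}$$
The cases $|b|_1\le2$ are trivial or follow from the triangle inequalities. Hence $Y\in \mathrm{LP}_k$ satisfies (3) whenever $|b|_1\le k$. Every member of $\mathrm{LP}_\infty$ is positive semidefinite.

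Represent $c$ by the symmetric matrix $A$ with zero diagonal and $A_{ij}=-c_{ij}$, so that $4c^T(x-x_0)=\langle A,Y\rangle$. Put
$$\omega(A)=\max_{\xi\in\{\pm1\}^n}\xi^TA\xi .$$
Then (2) is the supremum of $\langle A,Y\rangle/\omega(A)$ over $A\neq0$ and $Y\in P$. The form $w^TAw$ is affine in each coordinate, so
$$w^TAw\le\omega(A)\,|w|_\infty^2\qquad(w\in\mathbb R^n).\tag{4}$$

The first lemma is an instance of Maurey's sampling argument. Analogous eigenvalue bounds for locally positive semidefinite matrices appear in [3].

**Lemma 2.1.** *If $Y\in\mathrm{LP}_k$, then $y^TYy\ge-|y|_1^2/k$ for all $y\in\mathbb R^n$. In particular $Y\succeq-(n/k)I$.*

*Proof.* Assume $|y|_1=1$. Let $b$ be the sum of $k$ independent vectors, each equal to $\operatorname{sign}(y_i)e_i$ with probability $|y_i|$. Then $b$ is odd and $|b|_1\le k$, so
$$1\le\mathbb E\,b^TYb=k+k(k-1)\,y^TYy.$$
The last assertion follows from $|y|_1^2\le n|y|^2$. □

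Thus $I+Y/s$ has a positive semidefinite square root when $s\ge n/k$. Although $Y$ may have very large eigenvalues, every row of this root is close to the corresponding row of $I$. The proof is a form of approximate Cauchy–Schwarz inequality; see [11] for a related inequality for Sherali–Adams solutions.

**Lemma 2.2.** *Let $Y\in\mathrm{LP}_k$, $s\ge n/k$ and $T=(I+Y/s)^{1/2}-I$. Then each row of $T$ has squared length at most $1/s+2/n$.*

*Proof.* For $a\ge-1$,
$$(\sqrt{1+a}-1)^2=\frac{a^2}{(\sqrt{1+a}+1)^2}\le\frac{a^2}{2+a}.$$
Hence $T^2\preceq s^{-1}Y^2(Y+2sI)^{-1}$. Fix $i$ and set
$$u=Y(Y+2sI)^{-1}e_i,\qquad\alpha=e_i^TYu=u^T(Y+2sI)u .$$
Then $(T^2)_{ii}\le\alpha/s$. The vector $y=e_i-u$ satisfies
$$y^TYy=1-\alpha-2s|u|^2,\qquad|y|_1^2\le(1+\sqrt n\,|u|)^2\le2+2n|u|^2 .$$
Lemma 2.1 gives
$$\alpha\le1+2/k-2(s-n/k)|u|^2\le1+2/k.$$
Since $ks\ge n$, the result follows. □

## 3. Lower bounds

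The first example is the point used for complete graphs in [2], Proposition 2.1. Similar observations for the Sherali–Adams hierarchy are made in [9, 16].

**Proposition 3.1.** *The matrix $Y=(1+1/k)I-J/k$ lies in $\mathrm{SA}_{k+1}\subseteq\mathrm{LP}_k$. For unit weights on $K_n$, it gives a ratio of at least $(n-1)/k$ in (2).*

*Proof.* The uniform distribution on the vectors in $\{\pm1\}^{k+1}$ with sum zero is exchangeable and has pairwise correlations $-1/k$. Its marginals supply the required consistent distributions. For $A=I-J$ we have $\omega(A)\le n$ and $\langle A,Y\rangle=n(n-1)/k$. □

**Proposition 3.2.** *Let $P$ be defined by all inequalities (1) with $b\in\{0,\pm1\}^n$. Then $\rho(P,\mathrm{CUT})\ge(\frac12-o(1))\sqrt n$.*

*Proof.* Let $Y_{1j}=Y_{j1}=-\frac12$ for $j>1$, and let all other off-diagonal entries be zero. Suppose that $b\in\{0,\pm1\}^n$ has $t$ nonzero entries outside the first coordinate. Then $b^TYb=t$ if $b_1=0$, and $b^TYb\ge(1+t)-t=1$ otherwise. So $Y\in P$.

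Take $a=(\lfloor\sqrt n\rfloor,1,\dots,1)$ and $c_{ij}=a_ia_j$. Then $\omega(A)\le|a|^2\le2n$, while $\langle A,Y\rangle=\lfloor\sqrt n\rfloor(n-1)$. □

For the logarithmic bound we use a projection minus a multiple of the identity, as do Khot and O'Donnell [10], following Davie and Reeds. We need a subspace in which every vector has a large coordinate. The following lemma is a version of Gluskin's estimate [8] for the inradius of a random polytope.

For the rest of this section let
$$L=\ln n,\qquad d=\lceil L^4\rceil,\qquad N=2\lfloor\sqrt n/L^2\rfloor .$$

**Lemma 3.1.** *For large $n$ there are unit vectors $v_1,\dots,v_N\in\mathbb R^d$, with $v_{i+N/2}=-v_i$, and a number $\kappa=(1-o(1))L$ such that:*

*(i) $|v_i^Tv_j|\le1/L$ for $1\le i<j\le N/2$;*

*(ii) if $V$ has rows $v_i^T$, then $|u|^2\le N|u|_\infty^2/\kappa$ for every $u$ in the column space of $V$.*

*Proof.* For $i\le N/2$ let $v_i=g_i/|g_i|$, where the $g_i$ are independent standard Gaussian vectors. Standard concentration bounds for Gaussian vectors and for the norm of a Gaussian matrix [18] show that, with probability $1-o(1)$,
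$$|g_i|^2=(1+o(1))d,\qquad\sum_{i\le N/2}(g_i^T\theta)^2\le(1+o(1))N/2,$$
uniformly over $i$ and unit vectors $\theta$. A given pair violates (i) with probability at most $2e^{-d/(2L^2)}$, so (i) also holds with probability $1-o(1)$.

Define $R>0$ by $(R+2)^2=L-20\ln L$. A standard normal variable lies in $[R+1,R+2]$ with probability at least $L^{10}/\sqrt{2\pi n}$. For a fixed unit vector $\theta$, the probability that $g_i^T\theta<R+1$ for all $i\le N/2$ is therefore $e^{-\Omega(L^8)}$.

The unit sphere has a $1/(2\sqrt d)$-net of size at most $(1+4\sqrt d)^d=e^{O(L^4\ln L)}$. Take a union bound over this net and use $|g_i|\le2\sqrt d$. With probability $1-o(1)$, we get $\max_ig_i^T\theta\ge R$ for every unit vector $\theta$.

For $u=V\theta$ we now have $|u|^2\le(1+o(1))N/d$ and $|u|_\infty^2\ge(1-o(1))L/d$. This proves (ii). □

**Proposition 3.3.** *For large $n$ there are nonnegative integer weights and a matrix $Y\in\mathrm{LP}_\infty$ with $\langle A,Y\rangle/\omega(A)\ge(1-o(1))\ln n$.*

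*Proof.* Form $N$ disjoint clusters of $m=\lfloor n/N\rfloor$ vertices. Let $\Pi$ be the orthogonal projection onto the column space of $V$, and put $\lambda=1-1/N$. Define an $n\times n$ matrix $B$ by
$$B_{pq}=(\Pi-\lambda I-J)_{ij}/m^2\qquad(p\text{ in cluster }i,\ q\text{ in cluster }j),$$
with zero rows and columns for the leftover vertices. All entries of $B$ are nonpositive, and
$$0\le-\operatorname{tr}B\le2N/m=O(L^{-4}).$$
Let $A$ be $B$ with its diagonal set to zero. The corresponding weights are nonnegative.

*The value of a cut.* Given $\xi\in\{\pm1\}^n$, let $f\in[-1,1]^N$ be its vector of cluster averages. Write $f=u+w$ with $u=\Pi f$. Then $|u|_\infty\le1+|w|$, so Lemma 3.1(ii) gives
$$\xi^TB\xi\le f^T(\Pi-\lambda I)f=\frac{|u|^2}N-\lambda|w|^2\le\frac{(1+|w|)^2}\kappa-\lambda|w|^2\le\frac1{\kappa-1/\lambda}.$$
The last step maximizes a concave quadratic in $|w|$. Since $\xi^TA\xi=\xi^TB\xi-\operatorname{tr}B$, we obtain $\omega(A)\le(1+o(1))/L$.

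*The fractional point.* Assign $v_i$ to the vertices of cluster $i$, and $v_1$ to the leftover vertices. Let $G$ be the resulting $n\times n$ Gram matrix, and put
$$Y=(1-2/L)G+(2/L)I .$$
As $\Pi V=V$ and $\sum_iv_i=0$, we have $\langle B,G\rangle=(1-\lambda)N=1$. Thus $\langle A,G\rangle\ge1$ and $\langle A,Y\rangle\ge1-2/L$.

*Feasibility.* Since $Y\succeq(2/L)I$, (3) holds for even $b$ and for all $b$ with $|b|^2\ge L/2$. Let $b$ be odd with $|b|^2<L/2$. Collecting equal and opposite vectors gives
$$b^TGb=\Big|\sum_{i\le N/2}z_iv_i\Big|^2,$$
where $z$ is an odd integer vector and $|z|_1\le|b|_1\le|b|^2<L/2$. If $|z|=1$, then $b^TGb=1$. Otherwise $|z|^2\ge2$, and Lemma 3.1(i) gives
$$b^TGb\ge|z|^2-|z|_1^2/L\ge|z|^2-|z|_1/2\ge|z|^2/2\ge1 .$$
In both cases $b^TYb\ge1$. So $Y\in\mathrm{LP}_\infty$.

The ratio is continuous in $A\ne0$ and invariant under positive scaling, so the weights may be taken to be nonnegative integers. □

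## 4. Upper bound

Throughout this section $A$ is symmetric with zero diagonal, and $\omega=\omega(A)$. The matrix $T$ is symmetric and its rows have length at most $\tau$, where
$$0<\tau^2\le1/\ln n .$$

For uniform $\xi\in\{\pm1\}^n$, the vector $(I+T)\xi$ has covariance $(I+T)^2$. We shall move it into the cube with little loss. As in [5, 14, 15], large coordinates are truncated. Two further steps preserve the leading constant. We shorten $\xi_i$ just enough to make room for the perturbation, and we discard the samples in which too many coordinates need truncation.

Suppose that the coordinates of a random vector $\zeta\in\mathbb R^n$ satisfy
$$\Pr[|\zeta_i|>t]\le2e^{-t^2/(2\tau^2)}\qquad(t>0).\tag{5}$$
Then $\Pr[|\zeta|_\infty>t]\le2n^{1-t^2/2}\le2e^{-t^2/4}$ for $t\ge2$, and so
$$\mathbb E|\zeta|_\infty^4=O(1).\tag{6}$$
Condition (5) holds for centred Gaussian variables, and for linear combinations of independent uniform signs, of variance at most $\tau^2$.

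The first lemma will absorb the error terms. Its use of the sine function is in the spirit of Krivine [12].

**Lemma 4.1.** *If $0\preceq\Delta\preceq I+T^2$, then $\langle A,\Delta\rangle\le O(\omega)$.*

*Proof.* Let $\gamma$ be a centred Gaussian vector with covariance $\Sigma\preceq I$, and put $\hat\gamma_i=e^{\Sigma_{ii}/2}\sin\gamma_i$. Then $|\hat\gamma|_\infty^2\le e$, and the Gaussian characteristic function gives $\mathbb E\hat\gamma_i\hat\gamma_j=\sinh\Sigma_{ij}$. Each entrywise power of $\Sigma$ is a principal submatrix of a tensor power, so it lies between $0$ and $I$. Since $\sinh1-1<1/5$,
$$\mathbb E\hat\gamma\hat\gamma^T=\Sigma+H,\qquad0\preceq H\preceq I/5 .$$

Let $\nu$ be the sum of the positive eigenvalues of $A$. As $\operatorname{tr}A=0$, the negative eigenvalues sum to $-\nu$, so $\langle A,H\rangle\ge-\nu/5$. Take $\Sigma$ to be the projection onto the span of the eigenvectors with positive eigenvalues. Then (4) gives $\nu-\nu/5\le e\omega$, whence $\nu\le4\omega$.

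Now let $M=[\,I\ \ T\,]$ and $K=M^T(MM^T)^{-1}\Delta^{1/2}$. Since $\Delta\preceq MM^T$, the matrix $K$ has operator norm at most one. Splitting $K$ into two blocks, we have
$$\Delta^{1/2}=MK=K_1+TK_2,$$
where $K_1$ and $K_2$ have norm at most one. For a standard Gaussian vector $g$, set $\gamma=K_1g$ and $\zeta=TK_2g$. Then $\gamma$ has covariance at most $I$, the vector $\zeta$ satisfies (5), and $\gamma+\zeta$ has covariance $\Delta$.

Gaussian integration by parts gives $\mathbb E\hat\gamma_i\zeta_j=\mathbb E\gamma_i\zeta_j$. Hence $w=\hat\gamma+\zeta$ has $\mathbb Eww^T=\Delta+H$, where again $0\preceq H\preceq I/5$. By (4) and (6),
$$\langle A,\Delta\rangle\le\omega\,\mathbb E|w|_\infty^2+\nu/5=O(\omega).\qquad\square$$

**Lemma 4.2.** *Let $\xi$ be uniform in $\{\pm1\}^n$ and $z=(I+T)\xi$. There are a random vector $z'\in[-1,1]^n$ and an event $\mathcal G$ such that $\Pr[\mathcal G]\ge1-2\tau^2$ and, for all $u\in\mathbb R^n$,*
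$$\mathbb E\big[(u^T(z-z'))^2\,\mathbf 1_{\mathcal G}\big]\le14\tau^2|u|^2 .$$

*Proof.* Let $y_i=\sum_{j\ne i}T_{ij}\xi_j$, and let $\bar y_i$ be the nearest point to $y_i$ in $[-1,1]$. Define
$$z_i'=(1-|\bar y_i|)\,\xi_i+\bar y_i\in[-1,1].$$
Then $z_i-z_i'=\xi_if_i+h_i$, where $f_i=T_{ii}+|\bar y_i|$ and $h_i=y_i-\bar y_i$. We estimate the two terms separately.

The function $f_i$ does not depend on $\xi_i$, and $\mathbb Ef_i^2\le2(T_{ii}^2+\mathbb Ey_i^2)\le2\tau^2$. For $i\ne j$, write
$$f_i=p+q\xi_j,\qquad f_j=p'+q'\xi_i,$$
where $p,q,p',q'$ depend on neither $\xi_i$ nor $\xi_j$. The map $t\mapsto\min\{|t|,1\}$ is 1-Lipschitz, so $|q|,|q'|\le|T_{ij}|$. Therefore $|\mathbb E\,\xi_i\xi_jf_if_j|=|\mathbb E\,qq'|\le T_{ij}^2$, and
$$\mathbb E\Big(\sum_iu_i\xi_if_i\Big)^2\le2\tau^2|u|^2+\sum_{i\ne j}\frac{u_i^2+u_j^2}2\,T_{ij}^2\le3\tau^2|u|^2.\tag{7}$$

The vector $y$ satisfies (5). Thus $\Pr[h_i\ne0]\le2/\sqrt n$, and
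$$\mathbb Eh_i^2=\int_0^\infty2t\Pr[|y_i|>1+t]\,dt\le4e^{-1/(2\tau^2)}\int_0^\infty te^{-t/\tau^2}dt\le\frac{4\tau^4}{\sqrt n}.$$
Let $\mathcal G$ be the event that $h$ has at most $\sqrt n/\tau^2$ nonzero coordinates. Markov's inequality gives $\Pr[\mathcal G]\ge1-2\tau^2$. By Cauchy–Schwarz on the support of $h$,
$$\mathbb E\big[(u^Th)^2\mathbf 1_{\mathcal G}\big]\le\frac{\sqrt n}{\tau^2}\sum_iu_i^2\,\mathbb Eh_i^2\le4\tau^2|u|^2.\tag{8}$$
Combine (7) and (8) using $(a+b)^2\le2a^2+2b^2$. □

**Lemma 4.3.** *$\langle A,(I+T)^2\rangle\le(1+O(\tau))\,\omega$.*

*Proof.* With the notation of Lemma 4.2, put
$$Z=\mathbb Ezz^T=(I+T)^2,\qquad Z_0=\mathbb E[zz^T\mathbf 1_{\mathcal G}],\qquad Z'=\mathbb E[z'z'^T\mathbf 1_{\mathcal G}].$$
By (4), $\langle A,Z'\rangle\le\omega$. Applying (6) to $T\xi$ shows that $\mathbb E|z|_\infty^4=O(1)$. Hence (4) and Cauchy–Schwarz give
$$\langle A,Z-Z_0\rangle\le\omega\,\mathbb E\big[|z|_\infty^2(1-\mathbf 1_{\mathcal G})\big]\le O(\tau)\,\omega.\tag{9}$$

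For real $a,b$ we have $|(a-b)^2-a^2|\le\tau a^2+(1+1/\tau)b^2$. Use this on $\mathcal G$ with $a=u^Tz$ and $b=u^T(z-z')$. As $\tau\le1$, Lemma 4.2 yields
$$|u^T(Z'-Z_0)u|\le\tau\,u^TZ_0u+28\tau|u|^2 .$$
Let $\Delta=(1+\tau)Z_0+28\tau I-Z'$. Since $Z_0\preceq Z\preceq2(I+T^2)$, it follows that
$$0\preceq\Delta\preceq2\tau Z_0+56\tau I\preceq60\tau(I+T^2).$$
Apply Lemma 4.1 to $\Delta/(60\tau)$. As $\langle A,I\rangle=0$,
$$(1+\tau)\langle A,Z_0\rangle=\langle A,Z'\rangle+\langle A,\Delta\rangle\le(1+O(\tau))\,\omega .$$
Together with (9), this proves the lemma. □

*Proof of Theorem 1.3.* The lower bounds are Propositions 3.1 and 3.3.

For the upper bound, let $Y\in\mathrm{LP}_k$, and put
$$s=\max\{n/k,\ 1+\ln n\},\qquad\tau^2=1/s+2/n .$$
For all sufficiently large $n$, independently of $k$, we have $\tau^2\le1/\ln n$ and $\tau^2\le3/s$. By Lemma 2.2, the rows of $T=(I+Y/s)^{1/2}-I$ have length at most $\tau$. Lemma 4.3 now gives
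$$\langle A,Y\rangle=s\,\langle A,(I+T)^2\rangle\le(s+O(\sqrt s))\,\omega(A).$$
Since $s\le\mu+1$, this is the required bound. The upper bound for $\mathrm{LP}_\infty$ follows by taking $k\ge n$. □

## 5. The limit of the hierarchy

Contraction by a factor $1+\sigma$ sends $Y$ to $(Y+\sigma I)/(1+\sigma)$. If $Y\in\mathrm{LP}_k$ has an eigenvalue $-\delta$, then
$$\rho(\mathrm{LP}_k,\mathrm{LP}_\infty)\ge1+\delta,\tag{10}$$
because the members of $\mathrm{LP}_\infty$ are positive semidefinite. We place such an eigenvalue in a direction that short integer vectors approximate badly. Long empty cylinders in $\mathbb Z^n$ of this kind were studied by Sloane, Vaishampayan and Costa [17].

In the next two lemmas $n\le k\le(n/2000)^{n/2}$, which forces $n>2000$. Put
$$S=2k/n,\qquad r^2=nk^{-2/n}/1100,$$
so that $S\ge2$ and $3/2\le r^2\le n$.

**Lemma 5.1.** *There is $a\in[1,2]^n$ with the following property. Let $b\in\mathbb Z^n$ satisfy $|b|_1\le k$ and $|b|^2\ge2$, and write $b=ta+w$ with $w\perp a$. Then $|w|\ge r|t|/S$ and $|w|^2\ge3/2$.*

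*Proof.* Choose $a$ uniformly in $[1,2]^n$. For $t\ge1/4$, each $ta_i$ modulo one has density at most $\lceil t\rceil/t\le4$. The unit ball has volume at most $(2\pi e/n)^{n/2}$. So $ta$ is within distance $2r$ of $\mathbb Z^n$ with probability at most
$$(128\pi e\,r^2/n)^{n/2}<1/k .$$
A grid of spacing $r/(2\sqrt n)$ in $[1/4,S]$, starting at $1/4$, has at most $1+4k/\sqrt n\le k$ points. Some $a$ avoids the above event at all of them. As $|a|\le2\sqrt n$, the distance from $ta$ to $\mathbb Z^n$ is then at least $r$ for every $t\in[1/4,S]$.

Now take $b$ as in the statement. By symmetry assume $t\ge0$.

*Case 1: $t\le1/4$.* Here $0\le ta_i\le1/2$, so $|w|\ge t\sqrt n\ge rt/S$. If $t\ge2/\sqrt n$, then $|w|\ge2$. Otherwise $|w_i|\ge(1-4/\sqrt n)|b_i|$ for all $i$, and $|w|^2\ge2(1-4/\sqrt n)^2\ge3/2$.

*Case 2: $1/4\le t\le S$.* Then $|w|\ge r$, which gives both claims.

*Case 3: $t\ge S$.* Then $|w|_1\ge tn-k\ge tn/2$, so $|w|\ge t\sqrt n/2\ge rt/S\ge r$. □

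**Lemma 5.2.** *For each $a\in[1,2]^n$ there is a symmetric matrix $Y_0$ with unit diagonal such that $Y_0a=0$ and $y^TY_0y\ge\operatorname{dist}(y,\mathbb Ra)^2$ for all $y\in\mathbb R^n$.*

*Proof.* For $0\le q\le1/16$, let $\theta_i\in[0,\frac12]$ solve $\theta_i(1-\theta_i)=qa_i^2$. The sum $\sum_i\theta_i$ is continuous in $q$. It is zero at $q=0$ and at least $n/16$ at $q=1/16$. Choose $q$ so that it equals one.

Let $D$ be diagonal with $D_{ii}=1/(1-\theta_i)$. Then $a^TDa=1/q$. The matrix $Y_0=D-qDaa^TD$ has diagonal entries $D_{ii}(1-\theta_i)=1$ and satisfies $Y_0a=0$. Finally,
$$y^TY_0y=\min_t\,(y-ta)^TD(y-ta),$$
and $D\succeq I$. □

*Proof of Theorem 1.4.* (a) The matrix of Proposition 3.1 has the eigenvalue $1-(n-1)/k$, so (10) gives the lower bound.

For the upper bound, take $Y\in\mathrm{LP}_k$ and $\sigma=n/k+1$. Lemma 2.1 gives $Y+\sigma I\succeq0$. It remains to show that $b^T(Y+\sigma I)b\ge1+\sigma$ for odd $b$. Put $q=|b|^2$. Equality holds if $q=1$, and otherwise $q\ge3$. In that case $|b|_1^2\le q\min\{q,n\}\le n(q-1)+q$, and Lemma 2.1 gives
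$$b^TYb+\sigma(q-1)\ge q-1-q/k\ge1 .$$

(b) We first show that every $Y\in\mathrm{LP}_k$ satisfies $Y\succeq-(2n^2/k^2)I$. For $k\le2n$ this follows from Lemma 2.1. For $k>2n$, take a unit vector $y$ and let $t=k/(2\sqrt n)$. Round the coordinates of $ty$ independently to adjacent integers, preserving expectations. The resulting vector $b$ has $|b|_1\le k/2+n\le k$, so
$$0\le\mathbb E\,b^TYb\le t^2\,y^TYy+n/4 .$$
Hence $y^TYy\ge-n^2/k^2$.

Let $\sigma=4n^2/k^2$. The matrix $(Y+\sigma I)/(1+\sigma)$ satisfies (3) for $|b|_1\le k$, by convexity. If $|b|_1>k$, then $q=|b|^2\ge k^2/n\ge3$, and
$$b^T(Y+\sigma I)b\ge\sigma q/2\ge\sigma+\sigma q/6\ge\sigma+1 .$$

(c) Take $a$ from Lemma 5.1 and $Y_0$ from Lemma 5.2. Set
$$\delta=\frac{r^2}{3S^2|a|^2},\qquad Y=(1+\delta)Y_0-\delta I .$$
The matrix $Y$ has unit diagonal, so (3) holds when $|b|\le1$. For any other integer vector $b=ta+w$ with $|b|_1\le k$ and $w\perp a$, the two lemmas give
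$$b^TYb\ge(1+\delta)|w|^2-\delta\big(|w|^2+t^2|a|^2\big)=|w|^2-\frac{r^2t^2}{3S^2}\ge\frac23|w|^2\ge1 .$$
Thus $Y\in\mathrm{LP}_k$, while $Ya=-\delta a$. Since $|a|^2\le4n$,
$$\delta\ge\frac{r^2n}{48k^2}=\frac{n^2}{52800\,k^{2+2/n}},$$
and (10) completes the proof. □
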